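# Sample size thresholds for the minimum-trace ordering under equal and weakly increasing error variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Kim (2025) showed that a minimum-trace ordering of a Gaussian linear structural equation model is causal when the error variances are weakly increasing. We determine how many observations are needed for the same to hold for the unpenalized sample trace. We assume $p$ variables, $n\ge 2p$ observations, error variances of bounded ratio, and edge weights bounded away from zero. The worst-case threshold is of order $p^{4/3}$, and it is attained on a tree with equal error variances, whereas order $p$ suffices for top-down search. Correcting for degrees of freedom lowers the requirement to order $p$ under equal variances, but raises it to $p^{3/2}$ under weakly increasing variances. Among all corrections by deterministic position weights in $[1/2,2]$, the best threshold under weakly increasing variances is $p^{6/5}$. The last two thresholds are sharp up to logarithmic factors.

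*Keywords:* Causal ordering; Degrees of freedom; Directed acyclic graph; Least squares; Lower bound; Sample complexity.

## 1 Introduction

We study the estimation of a causal ordering from observational Gaussian data. The directed acyclic graph (DAG) of a linear structural equation model is identifiable if its error variances are equal (Peters and Bühlmann, 2014). It remains so if they are weakly increasing along a causal ordering (Park, 2020).

Two kinds of estimator exploit these conditions. Sequential methods choose one node at a time by comparing conditional variances (Ghoshal and Honorio, 2018; Chen et al., 2019). For well-conditioned equal-variance models of in-degree $d$, a top-down method attains the optimal sample size $d\log(p/d)$ (Gao et al., 2022), and order $d\log p$ is attainable in polynomial time (Shin et al., 2026). Score-based methods instead minimize the total residual variance, called the trace, usually with a penalty. Their guarantees depend on a gap between the population scores of correct and incorrect solutions (van de Geer and Bühlmann, 2013; Loh and Bühlmann, 2014; Aragam et al., 2019; Chang et al., 2024). Gao et al. (2022) ask whether score-based methods are sample optimal.

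Chang and Kim (2025) proved that the population trace is minimized exactly at the causal orderings when the error variances are weakly increasing, settling a conjecture of Chang et al. (2024). At the population level, then, trace minimization agrees with top-down search, and weakly increasing variances serve as well as equal ones.

We show that neither agreement extends to the sample size. Assume that the edge weights are bounded away from zero, that the error variances have bounded ratio, and that $n\ge2p$. The table gives the worst-case order of $n$ at which the global minimizer of each unpenalized score is a causal ordering.

| Method | Equal variances | Weakly increasing variances |
|---|---|---|
| Plug-in trace | $p^{4/3}$ | $p^{4/3}$ |
| Unbiased trace | $p$ | $p^{3/2}$, up to logarithms |
| Best position weights in $[1/2,2]$ | $p$ | $p^{6/5}$, up to logarithms |
| Top-down search | $p$ | $p$ |

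The entries $p$ are upper bounds, of the smallest order at which the full regressions have positive residual degrees of freedom. Every other entry is both an upper and a lower bound.

All the lower bounds use well-conditioned models of bounded degree. Violating one edge of such a model costs only a constant in the score, yet it can free many nodes to move and fit the noise. There are two ways to profit from this freedom, and no choice of weights in $[1/2,2]$ suppresses both.

## 2 The minimum-trace ordering in finite samples

### 2.1 Preliminary

Let $G^*$ be a DAG on $[p]=\{1,\dots,p\}$, and let
$$
\mathsf X_j=\sum_{i\to j\in G^*}B_{ij}\mathsf X_i+\epsilon_j,\qquad \epsilon_j\sim \mathrm N(0,\omega_j)\ \text{independently}.
$$
An ordering is a permutation $\sigma$, where $\sigma(k)$ is the node in position $k$. Write $S_k(\sigma)=\{\sigma(1),\dots,\sigma(k)\}$. For a DAG $G$, let $[G]$ be the set of orderings in which every edge points forward. The causal orderings are the members of $[G^*]$. The population trace of $\sigma$ is $\sum_k\omega^\sigma_{\sigma(k)}$, where
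$$
\omega^\sigma_{\sigma(k)}=\operatorname{Var}(\mathsf X_{\sigma(k)}\mid \mathsf X_{S_{k-1}(\sigma)}).
$$

Fix $\beta\in(0,1/3]$ and $\nu\ge2$. The class $\mathcal M$ consists of the models in which $|B_{ij}|\ge\beta$ on every edge and
$$
1\le\omega_{\sigma^*(1)}\le\dots\le\omega_{\sigma^*(p)}\le\nu\quad\text{for some }\sigma^*\in[G^*].
$$
No sparsity or eigenvalue condition is imposed. The subclass $\mathcal M_0$ has all edge weights equal to $1/3$, in-degrees and out-degrees at most two, and error variances in $\{1,2\}$. In $\mathcal M_0$ we have $\|B\|_{\rm op}\le2/3$, so the eigenvalues of the covariance matrix $\Sigma$ lie in $[9/25,18]$.

Let $X$ be an $n\times p$ matrix of independent observations, with $n\ge2p$ throughout. Let $R_k(\sigma)$ be the residual sum of squares from regressing column $\sigma(k)$ on the columns in $S_{k-1}(\sigma)$. It has $m_k=n-k+1$ degrees of freedom.

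**Definition 1 (Weighted trace).** For deterministic weights $w_1,\dots,w_p>0$, set
$$
T_w(\sigma)=\sum_{k=1}^p w_k\frac{R_k(\sigma)}{m_k}.
$$
For $\gamma\in[0,1]$, write $T_\gamma$ for the case $w_k=1-\gamma(k-1)/n$. A score *succeeds* if all its minimizers lie in $[G^*]$, and *fails* if none does.

The score $T_1=n^{-1}\sum_kR_k$ is the trace computed from $X^{\mathrm T}X/n$. Its minimizer is the unpenalized maximum likelihood ordering for the equal-variance model. The score $T_0$ is unbiased for the population trace, and $T_\gamma=\gamma T_1+(1-\gamma)T_0$.

Limits are taken as $p\to\infty$, and $n$, $w$ and $\gamma$ may depend on $p$. "With high probability" means with probability tending to one, uniformly over the models concerned. The positive constants $c$ and $C$ depend only on $\beta$ and $\nu$ and may change from line to line.

### 2.2 The threshold for the plug-in trace

Let $q=2\lfloor p/6\rfloor$. The *comb* consists of a directed path $r_1\to\dots\to r_{p-q}$ and $q$ sources $x_1,\dots,x_q$, with edges $x_i\to r_i$. Its edge weights are $1/3$ and its error variances are one.

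**Theorem 1.**

(a) *If $n\ge Cp^{4/3}$, then $T_1$ succeeds with high probability on $\mathcal M$.*

(b) *If $n/p\to\infty$ and $n=o(p^{4/3})$, then $T_1$ fails with high probability on the comb.*

*Proof.* See Sections A.2 and A.4. ∎

Informally, the plug-in trace discounts late positions by an amount of order $p/n$, while the sample error variances fluctuate by $n^{-1/2}$. Moving the nodes with large sample error variance to late positions therefore gains about $p\cdot(p/n)\cdot n^{-1/2}$. This exceeds the cost of one edge when $n\ll p^{4/3}$.

**Remark 1 (Comparison with top-down search).** Top-down search repeatedly appends the node with the smallest residual sum of squares given the nodes already chosen. On $\mathcal M$, it returns a causal ordering with high probability once $n\ge Cp$. The short argument, which follows Chen et al. (2019) and Gao et al. (2022), is included in Section A.2.

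**Remark 2 (On the gap condition).** The sample-level corollaries of Chang and Kim (2025) assume that every incorrect ordering has population trace at least $1+\xi$ times the minimum, for a constant $\xi>0$. Every nonempty DAG has a causal ordering in which the endpoints of some edge are adjacent. Swapping them changes only two residual variances, so
$$
\xi\le\frac{2\lambda_{\max}(\Sigma)}{p\,\lambda_{\min}(\Sigma)}.
$$
For large $p$, that condition therefore excludes all well-conditioned models with an edge. We do not assume it.

## 3 Corrections for degrees of freedom

Since Theorem 1(b) arises from the discount on late positions, it is natural to reduce $\gamma$.

**Theorem 2.** *Let $\gamma\in[0,1]$, and read $1/0$ as $\infty$. The score $T_\gamma$ succeeds with high probability on $\mathcal M$ if*
$$
n\ge C\left[p+\gamma^{2/3}p^{4/3}+\min\left\{\frac{p\log p}{\gamma},\ p^{3/2}\sqrt{\log p}\right\}\right].
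$$
*For the equal-variance models in $\mathcal M$, the last term may be omitted.*

*Proof.* See Section A.2. ∎

Thus $n\ge Cp$ suffices for $T_0$ under equal variances. On all of $\mathcal M$, the choice $\gamma=p^{-1/5}(\log p)^{3/5}$ succeeds when
$$
n\ge Cp^{6/5}(\log p)^{2/5}.
$$
The next theorem shows that Theorem 2 is sharp on $\mathcal M$ up to logarithms for every $\gamma$. It also shows that no weights in $[1/2,2]$, monotone or not, improve the exponent $6/5$.

**Theorem 3.** *Let $n\ge2p$.*

(a) *Suppose that $n=o\{p^{6/5}(\log p)^{-4/5}\}$. For any deterministic weights $w_k\in[1/2,2]$, there is a sequence of models in $\mathcal M_0$ on which $T_w$ fails with high probability.*

(b) *Let $\gamma\in[0,1]$, and suppose that*
$$
n\log p=o\left[\gamma^{2/3}p^{4/3}+\min\{p/\gamma,\ p^{3/2}\}\right].
$$
*Then there is a sequence of models in $\mathcal M_0$ on which $T_\gamma$ fails with high probability.*

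*Proof.* See Section A.5. ∎

The new term comes from a second way of fitting noise, which needs unequal variances. Informally, move $a$ high-variance nodes forward, and place ahead of them the low-variance nodes most correlated with them in the sample. This gains about $p\sqrt a/n$ and loses about $\gamma pa/n$ of discount. The best net gain is of order $\min\{p/\gamma,p^{3/2}\}/n$. The case $\gamma=0$ resembles the excess of order $p^{3/2}$ in the best ranking of a random tournament (Spencer, 1971; de la Vega, 1983).

**Remark 3 (Scope of the lower bounds).** Part (a) covers generalized cross-validation, $w_k=n/m_k$, and final prediction error, $w_k=1+(k-1)/n$. Some restriction on the weights is needed, because the minimizer for $w_k=\rho^k$ becomes the top-down ordering as $\rho\to0$. Our lower bounds concern exact recovery by global minimizers. They do not address penalized scores or the local optima reached by hill climbing.

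# Appendix

## A Proofs

Throughout, $p$ is sufficiently large and $\phi(x)=e^x-1-x\ge0$.

### A.1 Auxiliary results

Define $u_k(\sigma)$ by
$$
R_k(\sigma)=m_k\,\omega^\sigma_{\sigma(k)}\,e^{u_k(\sigma)}.
$$
For fixed $\sigma$, the variables $m_ke^{u_k(\sigma)}$ are independent $\chi^2_{m_k}$ variables, by Bartlett's decomposition (Muirhead, 1982, Chapter 3). The product of the first $k$ residual variances is a Gram determinant, both in the sample and in the population. Hence $u_1(\sigma)+\dots+u_k(\sigma)$ depends only on the set $S=S_k(\sigma)$. We denote it by $U(S)$.

**Lemma 1.** *Let $n/2\le m\le m+d\le n$.*

(a) *If $me^u\sim\chi^2_m$, then $\mathbb Ee^{m\phi(u)/4}\le C$, and $\log\mathbb Ee^{\theta u}\le C(\theta^2+|\theta|)/n$ for $|\theta|\le n/8$.*

(b) *Let $v=\log\{\rho(m+d)/m\}$ with $\rho\sim\mathrm{Beta}(m/2,d/2)$, taking $v=0$ if $d=0$. For $\theta\ge-n/8$,*
$$
\log\mathbb Ee^{\theta v}\le Cd\{\theta^2+\max(-\theta,0)\}/n^2.
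$$

*Proof.* The density of $u$ is $e^{-m\phi(u)/2}/J(m)$, where $J(m)=\Gamma(m/2)(2e/m)^{m/2}\asymp m^{-1/2}$. The first expectation is therefore $J(m/2)/J(m)\le C$.

Let $\psi$ be the digamma function. The cumulant generating function of $u$ has derivative $\psi(m/2)-\log(m/2)=O(1/n)$ at zero. Its second derivative is $\psi'(m/2+\theta)\le C/n$. This proves (a).

For $v$, the derivative at zero is
$$
-\int_{m/2}^{(m+d)/2}\{\psi'(x)-1/x\}\,dx\in[-Cd/n^2,\,0].
$$
The second derivative is $\psi'(m/2+\theta)-\psi'((m+d)/2+\theta)\le Cd/n^2$. This proves (b). ∎

**Lemma 2.** *For any model and any fixed ordering $\sigma^*$, with high probability,*
$$
\max_{\sigma,k}\phi(u_k(\sigma))\le \frac{Cp}n,\qquad
\sum_k\phi(u_k(\sigma^*))\le \frac{Cp}n,\qquad
\max_S|U(S)|\le \frac{Cp}{\sqrt n}. \tag{1}
$$
*Moreover, both with high probability and in expectation,*
$$
\max_\sigma\sum_k\phi(u_k(\sigma))\le \frac{Cp\log p}{n}. \tag{2}
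$$

*Proof.* There are at most $p2^p$ distinct variables $u_k(\sigma)$. The first bound follows from Lemma 1(a), Markov's inequality and a union bound.

For fixed $\sigma$, independence gives $\mathbb E\exp\{(n/8)\sum_k\phi(u_k(\sigma))\}\le C^p$, which yields the second bound. Summing over the $p!$ orderings and applying Markov's or Jensen's inequality gives (2).

Finally, $\mathbb Ee^{\pm\sqrt nU(S)}\le e^{Cp}$ by Lemma 1(a). A union bound over the $2^p$ sets gives the third bound. ∎

The next lemma collects known population facts; compare Chen et al. (2019) and Chang and Kim (2025). Relabel the nodes so that $\sigma^*$ is the identity, and set
$$
z_k(\sigma)=\log\frac{\omega^\sigma_{\sigma(k)}}{\omega_{\sigma(k)}},\qquad \delta=\tfrac12\log(1+\beta^2/\nu).
$$
A set is *ancestral* if it contains the parents of all its members.

**Lemma 3.** *For a model in $\mathcal M$, the following hold.*

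(a) *Every partial sum $z_1(\sigma)+\dots+z_k(\sigma)$ is nonnegative, and the full sum is zero.*

(b) *If $S$ is ancestral and $j$ has a parent outside $S$, then $\operatorname{Var}(\mathsf X_j\mid\mathsf X_S)\ge e^{2\delta}\omega_j$. Consequently, each $\sigma\notin[G^*]$ has $z_k(\sigma)\ge2\delta$ for some $k$.*

*Proof.* For any set $S$,
$$
\det\Sigma_{SS}=\prod_{j\in S}\operatorname{Var}(\mathsf X_j\mid\mathsf X_{S\cap[j-1]})\ge\prod_{j\in S}\omega_j,
$$
with equality for $S=[p]$. This proves (a).

For (b), conditioning on $\mathsf X_S$ is the same as conditioning on $\epsilon_S$. Let $i$ be the largest parent of $j$ outside $S$. A longer directed path from $i$ to $j$ would pass through a larger parent. That parent would lie in $S$, forcing $i\in S$. Hence the coefficient of $\epsilon_i$ in $\mathsf X_j$ is $B_{ij}$, and the conditional variance is at least $\omega_j+\beta^2\ge e^{2\delta}\omega_j$. For the last assertion, take the first node of $\sigma$ that precedes one of its parents. ∎

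### A.2 Proof of Theorem 2 and Theorem 1(a)

Let $\sigma^*$ be the identity and $w_k=1-\gamma(k-1)/n\in[1/2,1]$. Put $y_k=z_k+u_k$ and
$$
\eta_1=\frac pn+\frac{\gamma p^2}{n^{3/2}},\qquad
\eta_2=\frac1n\min\left\{\frac{p\log p}\gamma,\ p^{3/2}\sqrt{\log p}\right\}.
$$
With $\omega_0=0$, the score decomposes as
$$
T_\gamma(\sigma)=\sum_{t=0}^{p-1}(\omega_{t+1}-\omega_t)\,T^{(t)}(\sigma),\qquad
T^{(t)}(\sigma)=\sum_{k:\,\sigma(k)>t}w_ke^{y_k(\sigma)}. \tag{3}
$$
The coefficients are nonnegative because the variances are weakly increasing. We work on the event (1). When $n/p$ is large enough, it implies that every $|u_k(\sigma)|$ is less than $\delta$.

*The term $t=0$.* The sum $\sum_ky_k(\sigma)=U([p])$ does not depend on $\sigma$, and $z_k(\sigma^*)=0$. Summation by parts and Lemma 3(a) give, for every $\sigma$,
$$
\sum_kw_k\{y_k(\sigma)-y_k(\sigma^*)\}
\ge\frac\gamma n\sum_{k<p}\{U(S_k(\sigma))-U([k])\}\ge-C\eta_1. \tag{4}
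$$
If $\sigma\notin[G^*]$, then some $y_k(\sigma)\ge\delta$ by Lemma 3(b). Writing $e^y=1+y+\phi(y)$ and using (1), we obtain
$$
T^{(0)}(\sigma)-T^{(0)}(\sigma^*)\ge\phi(\delta)/2-C\eta_1. \tag{5}
$$

*The terms $t\ge1$.* Fix $\sigma$ and $t$. Adapting the rearrangement in Lemma 4 of Chang and Kim (2025), let $\tau$ list $1,\dots,t$ first, followed by the other nodes in their $\sigma$-order. For $i>t$, node $\tau(i)$ has position $i-d_i$ in $\sigma$ for some $d_i\ge0$, and its $\sigma$-predecessors are among its $\tau$-predecessors. Define
$$
v_i=y_i(\tau)-y_{i-d_i}(\sigma)
=\log\left\{\frac{R_i(\tau)}{R_{i-d_i}(\sigma)}\cdot\frac{m_i+d_i}{m_i}\right\}.
$$

Condition on the columns in $S_{i-1}(\tau)$, which determine the earlier $v$'s. After division by $\omega^\tau_{\tau(i)}$, the variables $R_i(\tau)$ and $R_{i-d_i}(\sigma)-R_i(\tau)$ are independent. The first is $\chi^2_{m_i}$, and the second is a possibly noncentral $\chi^2_{d_i}$. Thus $R_i(\tau)/R_{i-d_i}(\sigma)$ is stochastically at most $\mathrm{Beta}(m_i/2,d_i/2)$.

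Let $I=\sum_{i>t}d_i\le p^2$. Applying Lemma 1(b) successively gives
$$
\mathbb E\exp\Big(\theta\sum_{i>t}w_iv_i\Big)\le\exp(C\theta^2I/n^2),\qquad\theta\ge0.
$$
By a union bound, with high probability, $\sum_{i>t}w_iv_i\le C\sqrt{Ip\log p}/n$ for all $\sigma$ and $t$. On this event,
$$
\sum_{i>t}w_i\Big(v_i-\frac{\gamma d_i}n\Big)\le\frac{C\sqrt{Ip\log p}-\gamma I/2}{n}\le C\eta_2. \tag{6}
$$
Since $\log(w_{i-d_i}/w_i)\ge\gamma d_i/n$ and $e^x\ge1+x$,
$$
T^{(t)}(\sigma)=\sum_{i>t}w_{i-d_i}e^{y_i(\tau)-v_i}
\ge\sum_{i>t}w_i\{1+y_i(\tau)-v_i+\gamma d_i/n\}.
$$
By (1), $T^{(t)}(\sigma^*)\le\sum_{i>t}w_i\{1+y_i(\sigma^*)\}+Cp/n$. Now apply (4) to $\tau$, noting that its first $t$ summands vanish, and use (6). This gives
$$
T^{(t)}(\sigma)-T^{(t)}(\sigma^*)\ge-C(\eta_1+\eta_2). \tag{7}
$$

Combining (3), (5) and (7), every $\sigma\notin[G^*]$ satisfies
$$
T_\gamma(\sigma)-T_\gamma(\sigma^*)\ge\phi(\delta)/2-C\nu\eta_1-C(\omega_p-\omega_1)\eta_2.
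$$
The right side is positive under the hypothesis of Theorem 2, and its last term vanishes for equal variances. Taking $\gamma=1$ gives Theorem 1(a). ∎

To verify Remark 1, suppose that top-down search has chosen an ancestral set $S$. The smallest node $j_0\notin S$ has conditional variance $\omega_{j_0}$. By Lemma 3(b), a node with a parent outside $S$ has conditional variance at least $e^{2\delta}\omega_{j_0}$. Such a node is not selected when all $|u_k(\sigma)|<\delta$, so the chosen set remains ancestral.

### A.3 The cost of violating one edge

In the remaining proofs, the model belongs to $\mathcal M_0$ and $w_k\in[1/2,2]$. Let $\mathcal E$ be the $n\times p$ matrix of errors, and let $T^\circ$ be the score $T_w$ computed from $\mathcal E$ in place of $X$. For a DAG $H$, define
$$
F(H)=\min_{\sigma\in[H]}T^\circ(\sigma),\qquad f(H)=\mathbb EF(H).
$$
The function $f$ depends on the model only through its error variances. From now on, $R_k$, $u_k$ and $U$ refer to $\mathcal E$, which is itself a sample from a model with no edges.

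**Lemma 4.** *Fix an edge $e$ of $G^*$. With high probability, $T_w$ fails whenever $F(G^*)-F(G^*-e)>C$.*

*Proof.* Subtracting linear combinations of earlier columns does not change residuals. Hence $T_w=T^\circ$ on $[G^*]$. It suffices to show that $T_w\le T^\circ+C$ on all of $[G^*-e]$.

Write $e=(i\to s)$. Along any $\tau\in[G^*-e]$, the residuals of $X$ equal those of the matrix $\mathcal E'$ obtained by replacing $\mathcal E_s$ with $\mathcal E_s+X_i/3$. Let $R_*$ be the residual sum of squares of $\mathcal E_s$ on all other columns of $\mathcal E$. With high probability, $R_*\ge n/4$ and every column of $\mathcal E$ and $\mathcal E'$ has squared norm at most $Cn$. This event does not depend on $\tau$.

Let $s=\tau(l)$. The positions before $l$ contribute equally to the two scores, and position $l$ contributes at most $C$. For $k>l$, let $R_k^-$ be the residual sum of squares after dropping $s$ from the regressors. It is the same for $\mathcal E$ and $\mathcal E'$, and it bounds the $k$th residual sum of squares of both. Factoring the Gram determinant of $\mathcal E$ with and without column $s$ gives
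$$
\prod_{k>l}\frac{R_k^-}{R_k(\tau)}=\frac{R_l(\tau)}{R_*}\le C.
$$
Therefore
$$
\sum_{k>l}\{R_k^--R_k(\tau)\}\le\sum_{k>l}R_k^-\log\frac{R_k^-}{R_k(\tau)}\le Cn.
$$
The claim follows because $w_k/m_k\le4/n$. ∎

**Lemma 5.** *For every DAG $H$, $\operatorname{Var}F(H)\le Cp/n$.*

*Proof.* Write $\mathcal E_j=\sqrt{\omega_j}Z_j$, where $Z$ is standard Gaussian. Fix $\sigma$, and let $Zb_k$ be the $k$th residual vector of $Z$. Then $T^\circ(\sigma)=\sum_k\alpha_k\|Zb_k\|^2$, with constants $0<\alpha_k\le8/n$.

By the normal equations, the gradient of $\|Zb_k\|^2$ with respect to $Z$ is $2Zb_kb_k^{\mathrm T}$. The residual vectors are orthogonal, and $\sum_kb_kb_k^{\mathrm T}/\|Zb_k\|^2=(Z^{\mathrm T}Z)^{-1}$. It follows that
$$
\|\nabla T^\circ(\sigma)\|_F^2=4\sum_k\alpha_k^2\|Zb_k\|^2\|b_k\|^2
\le C\Big(\max_j\frac{\|Z_j\|^2}n\Big)^2\operatorname{tr}(Z^{\mathrm T}Z)^{-1}.
$$
This bound does not depend on $\sigma$. Each diagonal entry of $(Z^{\mathrm T}Z)^{-1}$ is distributed as $1/\chi^2_{n-p+1}$, so the Cauchy–Schwarz inequality bounds the expectation by $Cp/n$.

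The minimum $F(H)$ is square integrable and locally Lipschitz on the full-rank matrices, and it obeys the same gradient bound almost everywhere. Almost every coordinate line consists of full-rank matrices, since $n>p$. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|_F^2$ therefore applies. ∎

### A.4 Proof of Theorem 1(b)

Put $\eta=p/\sqrt n$, $\xi_j=\log(\|\mathcal E_j\|^2/n)$ and $\xi(S)=\sum_{j\in S}\xi_j$. The $\xi_j$ are independent and identically distributed, with mean and variance $O(1/n)$, and $\sqrt n\,\xi_j$ converges in law to $\mathrm N(0,2)$. In particular, $\mathbb E|\xi(S)|=o(\eta)$ uniformly over deterministic sets $S$.

*Step 1: linearization.* For fixed $\sigma$, the ratios $R_k(\sigma)/\|\mathcal E_{\sigma(k)}\|^2$ are independent $\mathrm{Beta}(m_k/2,(k-1)/2)$ variables. Thus $U(S)-\xi(S)$ is a sum of independent variables of the kind in Lemma 1(b), whose values of $d$ total at most $p^2$. Taking $\theta=\pm n/\sqrt p$ and a union bound over $S$, we find that with high probability
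$$
\max_S|U(S)-\xi(S)|\le Cp^{3/2}/n=o(\eta).
$$
Summation by parts gives
$$
T^\circ(\sigma)=\sum_kw_k+w_pU([p])+\frac1n\sum_{k<p}U(S_k(\sigma))+\sum_kw_k\phi(u_k(\sigma)).
$$
The last sum is $o(p\eta/n)$ by (2), since $\log p=o(\eta)$. Hence, uniformly in $\sigma$,
$$
T^\circ(\sigma)=\text{const}+\frac{\Lambda(\sigma)}n+o\Big(\frac{p\eta}n\Big),\qquad
\Lambda(\sigma)=\sum_{k<p}\xi(S_k(\sigma))=\sum_k(p-k)\xi_{\sigma(k)}, \tag{8}
$$
where the constant is random but does not depend on $\sigma$.

*Step 2: a prefix with a negative sum.* Let $A=\{x_1,\dots,x_q,r_1,\dots,r_q\}$. Every causal ordering lists $A$ first and then $A^c$ in path order. A minimizer $\sigma_0$ of $\Lambda$ on $[G^*]$ therefore minimizes $\sum_{k\le2q}\xi(S_k(\sigma))$ on $[G^*]$.

For the ordering $(x_1,\dots,x_q,r_1,r_2,\dots)$, this sum is $o_P(p\eta)$. For each $i\le q/2$, swap $x_i$ and $x_{i+q/2}$ if the former has the larger $\xi$. The ordering remains causal, and with high probability the sum falls by
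$$
\frac q2\sum_{i\le q/2}(\xi_{x_i}-\xi_{x_{i+q/2}})_+\ge cp\eta.
$$
Consequently, $\xi(S_k(\sigma_0))\le-c\eta$ for some $k\le2q$.

*Step 3: violating one edge.* Form $\tau$ from $\sigma_0$ by moving the block $A^c$ to just after position $k$. Then $\tau\in[G^*-e]$ for $e=(r_q\to r_{q+1})$. Since $|A^c|\ge p/3$, with high probability
$$
\Lambda(\tau)-\Lambda(\sigma_0)=|A^c|\{\xi(S_k(\sigma_0))-\xi(A)\}+(2q-k)\,\xi(A^c)\le-cp\eta.
$$
By (8), $F(G^*)-F(G^*-e)\ge cp^2/n^{3/2}\to\infty$. Lemma 4 completes the proof. ∎

### A.5 Proof of Theorem 3

Let $\Delta$ be the maximum of $f(G^*)-f(G^*-e)$ over all models in $\mathcal M_0$ and all their edges. By Lemmas 4 and 5 and Chebyshev's inequality, it suffices to prove that $\Delta\to\infty$. Write $K=(1+\Delta)\log p$, and choose $q=2^L$ with $p/20<q\le p/10$.

*Step 1: freeing $q$ nodes with $L$ edge deletions.* For $0\le h\le p-3q$, let $H_0$ be the directed path through all $p$ nodes in the order
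$$
\text{head},\quad \ell_1,x_1,r_1,\quad \ell_2,x_2,r_2,\quad\dots,\quad \ell_q,x_q,r_q,\quad\text{tail},
$$
where the head has $h$ nodes. The tail nodes have a common error variance of one or two. All other error variances are one.

For $t=1,\dots,L$, let $i_1<\dots<i_s$ be the odd multiples of $q/2^t$ below $q$. Form $G_t$ from $H_{t-1}$ by replacing the edges $r_{i_j}\to\ell_{i_j+1}$, $j\le s$, with the single path
$$
r_{i_1}\to\dots\to r_{i_s}\to\ell_{i_1+1}\to\dots\to\ell_{i_s+1}.
$$
Let $H_t$ be $G_t$ without the edge $r_{i_s}\to\ell_{i_1+1}$.

We check that $G_t$ is acyclic. The edges replaced up to stage $t$ split the original path into $2^t$ consecutive pieces. Call a node *old* if it is an endpoint of an edge replaced before stage $t$. Old $\ell$'s begin odd-numbered pieces, and old $r$'s end even-numbered pieces. List the following four groups in turn, each in its original order:

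1. the old $\ell$'s;
2. the other nodes of the odd-numbered pieces;
3. the nodes of the even-numbered pieces that are not old;
4. the old $r$'s.

Every edge of $G_t$ points forward in this list. All in-degrees and out-degrees are at most two, and no edge leaves the tail. Thus each $G_t$ and $H_t$ defines a model in $\mathcal M_0$.

The new path enforces each precedence that it replaces, so $[G_t]\subseteq[H_{t-1}]$. Hence $f(H_{t-1})\le f(G_t)\le f(H_t)+\Delta$. Let $H$ be $H_L$ with the edge from $r_q$ into the tail deleted, if the tail is nonempty. Summing over the stages shows that every data-dependent $\tau\in[H]$ satisfies
$$
f(H_0)-\mathbb ET^\circ(\tau)\le(L+1)\Delta\le CK. \tag{9}
$$
The set $[H]$ contains all orderings of the form
$$
\text{head},\quad\ell_1,\dots,\ell_q,\quad\text{the }x\text{'s in any order},\quad r_1,\dots,r_q,\quad\text{tail}. \tag{10}
$$
It also contains those obtained from (10) by moving an initial block of the tail forward.

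In the next two steps we condition on the columns of the head and the $\ell$'s and project them out. The $x$-columns are then independent standard Gaussian vectors in dimension $m=n-h-q$. We also use the bounds
$$
c\sqrt d\le\tfrac12\mathbb E|Q-Q'|\le\sqrt d \tag{11}
$$
for independent $Q,Q'\sim\chi^2_d$. They follow from Hölder's inequality, since $\mathbb E(Q-Q')^2=4d$ and $\mathbb E(Q-Q')^4\le Cd^2$.

*Step 2: the gain from uneven weights.* Give the tail variance one, so that $f(H_0)=\sum_kw_k$. For a set $I$ of positions, define
$$
D(I)=\min_b\sum_{k\in I}|w_k-b|.
$$
In (10), the $x$'s occupy $I=\{h+q+1,\dots,h+2q\}$. Pair the $q/2$ positions of largest weight in $I$ with the $q/2$ of smallest weight. The weight differences within pairs sum to $D(I)$. Assign two $x$'s to each pair, and put the one with the smaller projected norm in the position of larger weight. Call the resulting ordering $\tau$.

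Gaussian directions are independent of norms. Given the norms, the mean of $R_k(\tau)/m_k$ for $k\in I$ is therefore the squared projected norm of that column divided by $m$. At all other positions the mean is one. By (11),
$$
f(H_0)-\mathbb ET^\circ(\tau)\ge cD(I)/\sqrt n.
$$
Thus (9) gives $D(I)\le CK\sqrt n$. As $h$ varies, this holds for every interval $I$ of length $q$ in $W=\{q+1,\dots,p-q\}$.

Cover $W$ by at most 40 such intervals, with consecutive ones sharing at least $q/2$ positions. The minimizing values of $b$ for consecutive intervals $I,I'$ differ by at most $2\{D(I)+D(I')\}/q$. It follows that
$$
D:=D(W)\le CK\sqrt n. \tag{12}
$$
Let $\bar w\in[1/2,2]$ attain the minimum that defines $D$.

*Step 3: the gain from nearly constant weights.* Now give the tail variance two. Fix integers $1\le a\le q$ and $0\le h<q$. Call the first $a$ tail nodes the *block*. Condition also on their columns, and let $P$ be the orthogonal projection onto their $a$-dimensional span in $\mathbb R^m$.

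Pair the $x$'s, and from each pair choose the node with the larger value of $\|P\mathcal E_x\|^2$. Let $\tau\in[H]$ be the ordering
$$
\text{head},\quad\ell\text{'s},\quad\text{chosen }x\text{'s},\quad\text{block},\quad\text{other }x\text{'s},\quad r\text{'s},\quad\text{rest of the tail},
$$
with each group of $x$'s listed by pair index. Let $I_0$ be the positions of the chosen $x$'s. Let $I_1$ and $I_2$ be the positions of the block in $\tau$ and in $H_0$. These are disjoint deterministic subsets of $W$. Put $\mu_k=\mathbb Ee^{u_k(\tau)}-1$.

We first note that $\mu_k=0$ outside $I_0\cup I_1$. The residuals of the unchosen $x$'s depend only on components orthogonal to the block, and these components are independent of the selection. At the remaining positions, neither the node nor its predecessor set is random. For $k\in I_1$ we have $|\mu_k|\le1$, because a residual is no longer than its column and $m_k\ge n/2$.

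Next consider $k\in I_0$. The chosen columns are independent, each with second moment matrix $\mathrm{Id}+\kappa P$, where $c\sqrt a\le\kappa a\le\sqrt a$ by (11). Let $Y$ consist of the $l<q/2$ chosen columns before position $k$, and let $\Pi$ project onto their span. Then
$$
\mathbb ER_k(\tau)=\mathbb E\operatorname{tr}\{(\mathrm{Id}-\Pi)(\mathrm{Id}+\kappa P)\}
=m_k+\kappa\{a-\mathbb E\operatorname{tr}(\Pi P)\}.
$$
The matrix $Y_\perp=(\mathrm{Id}-P)Y$ is standard Gaussian in dimension $m-a$ and is independent of $PY$. The inverse Wishart mean is $\mathbb E(Y_\perp^{\mathrm T}Y_\perp)^{-1}=\mathrm{Id}/(m-a-l-1)$, and $m-a-l-1\ge p$. Hence
$$
\mathbb E\operatorname{tr}(\Pi P)\le\mathbb E\operatorname{tr}\{(Y_\perp^{\mathrm T}Y_\perp)^{-1}Y^{\mathrm T}PY\}
=\frac{la(1+\kappa)}{m-a-l-1}\le\frac a2.
$$
It follows that $c\sqrt a/n\le\mu_k\le2\sqrt a/n$ on $I_0$, and so
$$
M:=\sum_{k\in I_0}\mu_k\ge cp\sqrt a/n.
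$$

The invariance of the determinant forces a compensating decrease on the block. Indeed,
$$
\sum_k\{e^{u_k(\tau)}-1\}=U([p])+\sum_k\phi(u_k(\tau)),
$$
and $\mathbb EU([p])\le0$ by Jensen's inequality. By (2), $\sum_{k\in I_1}\mu_k\le-M+C\log p$.

The block has twice the variance of the chosen nodes, so its decrease counts twice in the score. With $V=\sum_{k\in I_1\cup I_2}|w_k-\bar w|$,
$$
\begin{aligned}
\mathbb ET^\circ(\tau)-f(H_0)
&=\sum_{I_1}w_k-\sum_{I_2}w_k+\sum_{I_0}w_k\mu_k+2\sum_{I_1}w_k\mu_k\\
&\le-\bar wM+3V+2D\sqrt a/n+C\log p.
\end{aligned}
$$
The average of $V$ over $0\le h<q$ is at most $2aD/q$, and we choose $h$ so that $V$ satisfies this bound. Also $D\sqrt a/n\le CK$ by (12). Put $g=nD/p^2$. Then (9) gives constants $c_1,C_1>0$ such that
$$
\frac pn\big(c_1\sqrt a-C_1ga\big)\le CK\qquad(1\le a\le q). \tag{13}
$$

*Step 4: combining the two gains.* Take $a=\min\{q,\lfloor(c_1/(2C_1g))^2\rfloor\}$. If $a\ge1$, then (13) gives $(p/n)\min\{1/g,\sqrt p\}\le CK$. If $a=0$, then $1/g\le C$ and the same inequality holds trivially. Together with (12), this yields
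$$
\frac{gp^2}{n^{3/2}}+\frac pn\min\Big\{\frac1g,\sqrt p\Big\}\le C(1+\Delta)\log p. \tag{14}
$$

The left side is at least $p^{3/2}/n^{5/4}$ for every $g\ge0$. This is immediate if the minimum equals $\sqrt p$, and it follows from the arithmetic–geometric mean inequality otherwise. Under the hypothesis of (a), $p^{3/2}/(n^{5/4}\log p)\to\infty$, so $\Delta\to\infty$.

For the weights of $T_\gamma$, we have $D\asymp\gamma p^2/n$ and hence $g\asymp\gamma$. The left side of (14) is then of order
$$
\big(\gamma^{2/3}p^{4/3}/n\big)^{3/2}+\min\{p/\gamma,\ p^{3/2}\}/n.
$$
Under the hypothesis of (b), this grows faster than $\log p$, so again $\Delta\to\infty$. ∎
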